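\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{invariant}[theorem]{Invariant}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\DualPair}{\mathsf{DualPair}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\Recluster}{\mathsf{Recluster}}
\newcommand{\Ruling}{\mathsf{ThreeRulingSet}}

\begin{document}

\title{The Locality of 3-Ruling Sets:\\ A Randomized $\poly(\log\log n)$-Round $\LOCAL$ Algorithm}
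\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $\beta$-ruling set is an independent set that comes within distance $\beta$ of every node. The case $\beta=1$ is the maximal independent set problem, which requires $\Omega(\log n/\log\log n)$ randomized rounds in the $\LOCAL$ model. For constant $\beta\ge 2$ the best published bound on general $n$-node graphs is $O(\log^{1/\beta} n)$. Barenboim, Elkin, Pettie, and Schneider asked whether lower bounds for maximal independent sets can be carried over to some $\beta>1$. We show that no lower bound of the form $\log^{\Omega(1)} n$ holds for any $\beta\ge 3$. Our results are for arbitrary graphs in the randomized $\LOCAL$ model, where message size is unbounded, and they hold with high probability.
\begin{itemize}
\item A 3-ruling set can be computed in $\tilde O(\log^{5/3}\log n)$ rounds. This is exponentially faster than $O(\log^{1/3} n)$. Together with the known $\Omega(\log\log n/\log\log\log n)$ lower bound, it shows that the complexity of $\beta$-ruling sets is $(\log\log n)^{\Theta(1)}$ for every constant $\beta\ge 3$.
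\item On graphs of maximum degree $\Delta$, the 3-ruling set problem reduces in $O(\log\log\Delta)$ rounds to one 2-ruling set problem on an induced subgraph of degree $\poly(\log n)$.
\end{itemize}
The main tool is linear programming duality. Clusters of constant radius solve their fractional domination programs exactly. Wherever the union of the primal solutions is too dense, complementary slackness forces the dual solutions to supply many nearby candidates for the ruling set, with few conflicts among them.
\end{abstract}

\section{Introduction}

Many distributed algorithms begin by electing leaders that are not adjacent to one another and that leave no node far from a leader. A maximal independent set (MIS) is the best such set one can ask for. When the leaders only serve as centers of clusters, any constant distance is often good enough. This paper is about how much time that relaxation saves.

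We work in the $\LOCAL$ model~\cite{Linial92}. The input graph $G=(V,E)$ is also the communication network. Nodes have distinct $O(\log n)$-bit IDs and private random bits, and they know upper bounds $n$ and $\Delta$ on the number of nodes and on the degree. In a round, a node may compute anything and send messages of any length to its neighbors. An event holds \emph{with high probability} if its failure probability can be made smaller than any fixed inverse polynomial in $n$ by adjusting constants.

\begin{description}
\item[{\sc $(\alpha,\beta)$-Ruling Set}] Find $R\subseteq V$ whose members are pairwise at distance at least $\alpha$, such that every node is within distance $\beta$ of $R$.
\item[{\sc $\beta$-Ruling Set}] Find a $(2,\beta)$-ruling set. A 1-ruling set is an MIS.
\end{description}

Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS} bounded the cost of several symmetry breaking problems by a sum of two terms. The first is a power of $\log\Delta$. The second is the cost of a deterministic algorithm on $\poly(\log n)$ nodes, and they attributed it to what they called the \emph{union bound barrier}. For MIS, some power of $\log\Delta$ is forced by the lower bound of Kuhn, Moscibroda, and Wattenhofer~\cite{KMW16}. In their section on ruling sets, Barenboim et al.\ asked for a lower bound for some $\beta>1$, and observed that using \cite{KMW16} would require a reduction from approximate vertex cover. Later work showed that a term of the second kind is necessary for every constant $\beta$~\cite{BBO22,BBKO22}. We show that for $\beta\ge3$ the first term can be removed.

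\subsection{The State of the Art in Ruling Sets}

Table~\ref{table:history} lists the main bounds for general graphs. We write $\tilde O(t)$ for $t\cdot\poly(\log t)$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|c|l|}
\multicolumn{1}{l}{\sc Citation} & \multicolumn{1}{c}{\sc Distance $\beta$} & \multicolumn{1}{l}{\sc Randomized Rounds}\\\hline
Khoury \& Schild \cite{KS26} & $1$ & $\Omega(\log n/\log\log n)$\\\hline
Balliu, Brandt, Kuhn \& Olivetti \cite{BBKO22} & $O(1)$ & $\Omega(\log\log n/\log\log\log n)$\\\hline\hline
Luby \cite{Luby86}; Alon, Babai \& Itai \cite{ABI86} & $1$ & $O(\log n)$\\\hline
Gfeller \& Vicari \cite{GV07} with \cite{SEW13} & $O(\log\log n)$ & $O(\log\log n)$\\\hline
Kothapalli \& Pemmaraju \cite{KP12} & $2$ & $O(\log^{3/4} n)$\\\hline
Bisht, Kothapalli \& Pemmaraju \cite{BKP14} & $\beta\ge2$ & $O(\beta\log^{1/(\beta-1)}\Delta)+\poly(\log\log n)$\\\hline
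Barenboim et al.\ \cite{BEPS} & $\beta$ & $O(\beta\log^{1/(\beta-1/2)}\Delta)+\poly(\log\log n)$\\\hline
Ghaffari \cite{Gha16} & $\beta$ & $O(\beta\log^{1/\beta}\Delta)+\poly(\log\log n)$\\\hline
{\bf This paper} & $3$ & $\tilde O(\log^{5/3}\log n)$\\\hline
\end{tabular}
\caption{\label{table:history}Ruling sets in general graphs. The additive terms in \cite{BKP14,BEPS,Gha16} have been updated using the later deterministic algorithms of \cite{RG20,GG24}.}
\end{table}

\paragraph{Lower Bounds}
Khoury and Schild~\cite{KS26} recently proved that the classical $O(\log n)$-round MIS algorithms~\cite{Luby86,ABI86} are optimal up to a factor $O(\log\log n)$. For larger $\beta$, Balliu, Brandt, and Olivetti~\cite{BBO22} gave the first lower bounds beyond $\Omega(\log^* n)$. Balliu, Brandt, Kuhn, and Olivetti~\cite{BBKO22} strengthened these to $\Omega(\log\log n/\log\log\log n)$ randomized rounds for every constant $\beta$, even on trees. Chang, Kopelowitz, and Pettie~\cite{CKP19} proved a general form of the union bound barrier: the randomized complexity of a locally checkable problem on $n$ nodes is at least its deterministic complexity on about $\sqrt{\log n}$ nodes.

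\paragraph{General Graphs}
The algorithms of \cite{KP12,BKP14,BEPS,Gha16} repeatedly replace the current node set by a dominating subset of smaller induced degree, and then compute an MIS. Each replacement adds one to $\beta$. For constant $\beta$ the best bound obtained this way is $O(\log^{1/\beta} n)$, and the bound becomes $\poly(\log\log n)$ only when $\beta=\Omega(\log\log n/\log\log\log n)$.

\paragraph{Special Graphs}
Constant distance in $\poly(\log\log n)$ rounds is known under structural assumptions. Kothapalli and Pemmaraju~\cite{KP12} obtained $\beta=3$ for bounded arboricity. Baumecker, Maus, and Uitto~\cite{BMU25} obtained $\beta=2$ for trees and graphs of high girth, and Baumecker, Latypov, Maus, and Uitto~\cite{BLMU26} did so for bounded arboricity. Flin, Ghaffari, Halld\'orsson, Maus, and Nolin~\cite[Lemma 2.1]{FGHMN26} compute a 2-ruling set in $\poly(\log k,\log\log n)$ rounds when no ball of radius 4 contains more than $k$ independent nodes.

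\subsection{Sparsifying Without Moving Away}\label{sect:overview}

It is easy to find, in $O(1)$ rounds, a dominating set whose induced degree is about $\sqrt{\Delta}$. Iterating this $\log\log\Delta$ times reaches polylogarithmic degree, but the $i$th set may be at distance $i$ from the original nodes. Our algorithm also takes $\log\log\Delta$ square roots. The difference is that each stage returns to the nodes that are still uncovered and dominates them afresh, at distance one.

The object passed from one stage to the next is a partition of the uncovered nodes into clusters, each within distance 2 of a center. Its \emph{overlap} $K$ is the largest number of clusters that meet the neighborhood of an uncovered node. Ignoring polylogarithmic factors, a stage rests on three facts.

\begin{description}
\item[Heavy balls can be hit.] Suppose we have node weights such that every node of positive weight sees total weight at most $K$ in its neighborhood. Then one random independent set meets every ball whose weight is well above $K$.

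\item[Light balls give better clusters.] Suppose that around every uncovered node, the ball of radius 1 has weight at least 1 and the ball of radius 3 has weight at most $K$. Then one of the two steps from radius 1 to radius 3 multiplies the weight by at most $\sqrt K$. This leads to a clustering of overlap about $\sqrt K$.

\item[Duality supplies the weights.] To combine the first two facts we need weights that are both sparse and dominating. Let each cluster compute a minimum fractional dominating set of its members and an optimal solution of the dual packing program. Let $y$ and $x$ be the respective sums over all clusters. Then $y$ dominates but need not be sparse, and $x$ is sparse but need not dominate. However, complementary slackness shows that the $y$-weight of any ball of radius 2 is at most the $x$-weight of the concentric ball of radius 3. So after hitting the balls that are heavy under $x$, the part of $y$ that is still needed is sparse.
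\end{description}

The third fact is the main new idea. The other ingredients have precedents. The random independent set is a variant of Luby's marking step~\cite{Luby86}, and the use of many nearby candidates to cover a node with high probability appears in \cite{BEPS,KP12,BMU25}. Clusterings in which each node sees few clusters, derived from the construction of Miller, Peng, and Xu~\cite{MPX13}, were used in place of small degree by Ghaffari and Grunau~\cite{GG23} and by Davies-Peck~\cite{DP26}. There, a smaller overlap is paid for with a larger radius. We keep the radius constant by covering the nodes that stand in the way. Solving covering and packing programs exactly inside clusters goes back to \cite{KMW16}.

\subsection{New Results}

\paragraph{Degree Reduction}
In $O(\log\log\Delta)$ rounds we compute an independent set $I$ and a set $D$ that is disjoint from $I$ and has no edge to it. With high probability $D$ induces a graph of degree $\poly(\log n)$, and every node is within distance 3 of $I$ or within distance 1 of $D$ (Theorem~\ref{thm:reduction}). Adding any 2-ruling set of $G[D]$ to $I$ gives a 3-ruling set of $G$.

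\paragraph{3-Ruling Sets}
It follows that a 3-ruling set of any graph can be computed, with high probability, in $O(\log\log n)$ rounds plus a constant times the deterministic cost of a 2-ruling set on $\poly(\log n)$ nodes. With the MIS algorithm of Ghaffari and Grunau~\cite{GG24} the total is $\tilde O(\log^{5/3}\log n)$ (Theorem~\ref{thm:main}).

Approximate vertex cover needs $\Omega(\sqrt{\log n/\log\log n})$ rounds~\cite{KMW16}. So for $\beta\ge 3$ there is no reduction of the kind contemplated in \cite{BEPS} that has polynomial blowup in size and $\log^{o(1)} n$ overhead in rounds.

\paragraph{Larger Separation}
For every $\alpha\ge2$, an $(\alpha,3(\alpha-1))$-ruling set can be computed with high probability in $\alpha\cdot\tilde O(\log^{5/3}\log n)$ rounds (Corollary~\ref{cor:alpha}).

\medskip
All of these results use large messages, because a cluster center learns a ball of constant radius. We do not improve the known bounds for $\beta=2$.

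\subsection{Organization}

Section~\ref{sect:prelim} fixes notation and states the results we borrow. Section~\ref{sect:hit} shows how to hit heavy balls, and Section~\ref{sect:dual} proves the duality lemma. Section~\ref{sect:alg} presents and analyzes the algorithm. Section~\ref{sect:conclusion} lists open problems. The two tail bounds we use are stated in Appendix~\ref{app:tails}.

\section{Preliminaries}\label{sect:prelim}

\subsection{Graph Notation}

Distances are measured in the input graph $G$ unless another graph is named. Every node relays messages until the end of the algorithm, whether or not it is already covered. For $A\subseteq V$ let
\[
B_r(A)=\{u\in V \mid \dist(u,A)\le r\},
\]
with $B_r(\emptyset)=\emptyset$ and $B_r(v)=B_r(\{v\})$. The subgraph induced by $A$ is $G[A]$.

\begin{definition}[Weightings]
A \emph{weighting} is a function $z:V\to\mathbb{R}_{\ge0}$, where each node knows its own value. Put $z(A)=\sum_{u\in A}z(u)$ and $\supp(z)=\{u\mid z(u)>0\}$. We say that $z$ is \emph{$K$-sparse} if $z(B_1(u))\le K$ for all $u\in\supp(z)$, and that $z$ \emph{dominates} $W\subseteq V$ if $z(B_1(v))\ge1$ for all $v\in W$.
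\end{definition}

Sparsity places no condition on nodes outside the support. This is essential below.

\begin{definition}[Clusterings]
A \emph{clustering} of $W\subseteq V$ is a map $f:W\to V$ with $\dist(v,f(v))\le2$ for all $v\in W$, where $v$ knows $f(v)$. A nonempty set $f^{-1}(w)$ is a \emph{cluster} with \emph{center} $w$. For any $u\in V$ let
\[
\ov_f(u)=|f(B_1(u)\cap W)|
\]
be the number of clusters that meet $B_1(u)$. The clustering has \emph{overlap at most $K$} if $\ov_f(v)\le K$ for all $v\in W$.
\end{definition}

A cluster need not be connected, and its center need not belong to $W$. Restricting $f$ to a subset of $W$ does not increase $\ov_f$ at any node.

\subsection{Shattering and Deterministic Algorithms}

The following three results are used only in the last step of the algorithm. The first is Ghaffari's refinement of the shattering method of \cite{BEPS}. See Ghaffari, Halld\'orsson, Maus, and Nolin~\cite{GHMN26} for a careful treatment of the dependencies in its proof.

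\begin{theorem}[Ghaffari~\cite{Gha16}]\label{thm:shatter}
Let $H$ have at most $n$ nodes and degree at most $\Delta_0\ge2$. In $O(\log\Delta_0)$ rounds one can compute an independent set $J$ of $H$ such that, with high probability, deleting $J$ and its neighbors from $H$ leaves components of at most $\poly(\Delta_0)\log n$ nodes.
\end{theorem}

\begin{theorem}[Ghaffari and Grunau~\cite{GG24}]\label{thm:GG}
On graphs with at most $N$ nodes and distinct $O(\log N)$-bit IDs, an MIS can be computed deterministically in $\tilde O(\log^{5/3}N)$ rounds.
\end{theorem}

\begin{theorem}[Linial~\cite{Linial92}]\label{thm:Linial}
A proper $m$-coloring of a graph of degree at most $N$ can be turned into a proper $O(N^2\log m)$-coloring in one deterministic round.
\end{theorem}

\subsection{Parameters and Sampling}

We assume that $n$ is large and that $3\le\Delta\le n$. The symbol $\log$ denotes the binary logarithm. Fix a constant $c\ge3$, which determines the failure probability, and set
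\[
L=\lceil c\ln n\rceil,\qquad d=6L,\qquad \Lambda=d^4 .
\]
Thus $e^{-L}\le n^{-c}$. For a weighting $z$ and a number $q>0$, the random set $\Sample(z,q)$ contains each node $u$ independently with probability $\min\{1,qz(u)\}$.

\begin{lemma}\label{lem:sample}
Let $S=\Sample(z,q)$ and fix $A\subseteq V$.
\begin{enumerate}
\item If $qz(A)\ge L$ then $\Pr(S\cap A=\emptyset)\le n^{-c}$.
\item If $qz(A)\le mL$ for some $m\ge1$, then $\Pr(|S\cap A|>dm)\le n^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $u\in A$ has $qz(u)\ge1$ then $S$ always meets $A$. Otherwise it misses $A$ with probability $\prod_{u\in A}(1-qz(u))\le e^{-qz(A)}$, which proves Part 1. In Part 2 the expectation of $|S\cap A|$ is at most $mL$, so Theorem~\ref{thm:Chernoff} bounds the probability by $2^{-6mL}\le e^{-L}$.
\end{proof}

\section{Hitting Heavy Balls}\label{sect:hit}

The procedure $\Hit$ in Figure~\ref{alg:hit} turns a sparse weighting into an independent set. It samples a subgraph of logarithmic degree and performs one marking step in that subgraph.

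\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5.4in}
$\Hit(\text{Weighting } z,\ K)$
\begin{enumerate}
\item $S\leftarrow\Sample(z,1/K)$.
\item Mark each node of $S$ independently with probability $1/d$.
\item Return the set $J$ of marked nodes that have no marked neighbor.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:hit}}
\end{figure}

\begin{lemma}\label{lem:hit}
$\Hit(z,K)$ takes $O(1)$ rounds and always returns an independent set $J\subseteq\supp(z)$. If $z$ is $K$-sparse, then with probability at least $1-3n^{1-c}$ every node $v\notin B_3(J)$ satisfies
\[
z(B_3(v))<K\Lambda .
\]
\end{lemma}

\begin{proof}
The first sentence is immediate. Call $v$ \emph{heavy} if $z(B_3(v))\ge K\Lambda$. We must show that $J$ meets $B_3(v)$ for every heavy $v$.

For $u\in\supp(z)$ we have $z(B_1(u))/K\le1\le L$. By Lemma~\ref{lem:sample}(2),
\begin{equation}\label{eq:deg}
|S\cap B_1(u)|\le d
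\end{equation}
except with probability $n^{-c}$. Sparsity also gives $z(u)\le K$, so no sampling probability is truncated. Hence for heavy $v$ the expectation of $|S\cap B_3(v)|$ is at least $\Lambda$. By Theorem~\ref{thm:Chernoff},
\begin{equation}\label{eq:many}
|S\cap B_3(v)|\ge\Lambda/2
\end{equation}
except with probability $e^{-\Lambda/8}\le n^{-c}$. So with probability at least $1-2n^{1-c}$, the set $S$ satisfies (\ref{eq:deg}) for all $u\in\supp(z)$ and (\ref{eq:many}) for all heavy $v$. Fix such an $S$ and a heavy $v$.

By (\ref{eq:deg}), a ball of radius 2 in $G[S]$ has at most $d^2$ nodes. We can therefore greedily choose at least $\Lambda/(2d^2)=d^2/2$ nodes of $S\cap B_3(v)$ that are pairwise at distance at least 3 in $G[S]$. Each of them joins $J$ with probability at least
\[
\frac1d\Big(1-\frac1d\Big)^{d-1}\ge\frac1{ed}.
\]
These events depend on disjoint sets of marks, so they are independent. The probability that none occurs is at most $e^{-d/(2e)}=e^{-3L/e}\le n^{-c}$. A union bound over the heavy nodes completes the proof.
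\end{proof}

\section{A Dual Pair of Weightings}\label{sect:dual}

For a nonempty set $C\subseteq V$ consider the following linear programs. The variables $y_C(u)$ are indexed by $u\in B_1(C)$ and the variables $x_C(v)$ by $v\in C$. Both are nonnegative and are extended by zero to the rest of $V$.
\begin{align*}
(P_C)\qquad &\text{minimize } y_C(V) &&\text{subject to } y_C(B_1(v))\ge1 \text{ for all } v\in C,\\
(D_C)\qquad &\text{maximize } x_C(V) &&\text{subject to } x_C(B_1(u))\le1 \text{ for all } u\in B_1(C).
\end{align*}
The programs are dual to each other and both are feasible, so both have optimal solutions. By complementary slackness, any two optimal solutions satisfy
\begin{align}
y_C(u)>0\ &\Longrightarrow\ x_C(B_1(u))=1,\label{eq:cs1}\\
x_C(v)>0\ &\Longrightarrow\ y_C(B_1(v))=1.\label{eq:cs2}
\end{align}
The procedure $\DualPair$ in Figure~\ref{alg:dual} solves these programs in every cluster and adds up the answers. The clusters do not coordinate.

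\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5.4in}
$\DualPair(\text{Clustering } f \text{ of } W)$
\begin{enumerate}
\item The center of each cluster $C$ learns $C$ and all edges incident to $C$.
\item It computes optimal solutions $y_C$ of $(P_C)$ and $x_C$ of $(D_C)$, and sends them to the nodes of $B_1(C)$.
\item Return $(x,y)$, where $x=\sum_C x_C$ and $y=\sum_C y_C$.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:dual}}
\end{figure}

\begin{lemma}\label{lem:dual}
Let $f$ be a clustering of $W$. Then $\DualPair(f)$ takes $O(1)$ rounds, and its output has the following properties.
\begin{enumerate}
\item $\supp(x)\subseteq W$, and $y$ dominates $W$.
\item $y(A)\le x(B_1(A))$ for every $A\subseteq V$.
\item For every $u\in V$,
\[
x(B_1(u))\ \le\ \ov_f(u)\ \le\ y(B_2(u))\ \le\ x(B_3(u)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $B_1(C)$ lies within distance 3 of the center of $C$, which gives the round bound. Part 1 holds because each $x_C$ is supported on $C$ and each $y_C$ dominates $C$.

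For Part 2, fix a cluster $C$. Then
\begin{align*}
y_C(A)&=\sum_{u\in A}y_C(u)\,x_C(B_1(u)) &&\text{by (\ref{eq:cs1})}\\
&=\sum_{v\in B_1(A)}x_C(v)\,y_C(A\cap B_1(v)) &&\text{by exchanging the two sums}\\
&\le\sum_{v\in B_1(A)}x_C(v)\,y_C(B_1(v))\\
&=x_C(B_1(A)) &&\text{by (\ref{eq:cs2}).}
\end{align*}
Summing over the clusters proves Part 2.

For Part 3, fix $u$. A cluster $C$ that misses $B_1(u)$ has $x_C(B_1(u))=0$. Suppose instead that $C$ contains some $v\in B_1(u)$. Then $u\in B_1(C)$, so $x_C(B_1(u))\le1$. Also $B_1(v)\subseteq B_2(u)$, so $y_C(B_2(u))\ge1$. There are exactly $\ov_f(u)$ such clusters, which gives the first two inequalities. The third is Part 2 with $A=B_2(u)$.
\end{proof}

\begin{remark}
The weighting $y$ can be far from sparse even if there is only one cluster. Take a clique on $m\ge2$ nodes, attach a leaf to each, and let $C$ be the set of leaves. Putting weight 1 on each clique node is optimal for $(P_C)$, and each clique node then sees weight $m$. Lemma~\ref{lem:dual} does not exclude this. It says that such a concentration of $y$ is always accompanied by as much $x$-weight one step further out. Here $x$ puts weight 1 on each of the $m$ leaves.
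\end{remark}

\section{A 3-Ruling Set Algorithm}\label{sect:alg}

The algorithm maintains a set $I$, which starts empty and only grows. Throughout,
\[
U=V\setminus B_3(I)
\]
is the set of \emph{uncovered} nodes for the current value of $I$. It is updated, in three rounds, whenever $I$ changes.

\begin{invariant}\label{inv:ind}
$I$ is an independent set.
\end{invariant}

Every change to $I$ will have the form $I\leftarrow I\cup\Hit(z,K)$ with $\supp(z)\subseteq B_1(U)$. The nodes of $B_1(U)$ are at distance at least 3 from $I$, and $\Hit$ returns an independent subset of $\supp(z)$. So Invariant~\ref{inv:ind} holds for every outcome of the random choices.

Each call to $\Hit$ or $\Sample$ uses fresh random bits. Whenever we apply a lemma to such a call, we condition on everything that happened before it.

\subsection{From a Clustering to a Sparse Dominating Weighting}

The procedure $\Thin$ in Figure~\ref{alg:thin} uses the dual weighting $x$ to cover the nodes near which the primal weighting $y$ is too dense. It then discards the part of $y$ that is no longer needed.

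\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5.4in}
$\Thin(\text{Clustering } f \text{ of a set } W\subseteq U,\ K)$
\begin{enumerate}
\item $(x,y)\leftarrow\DualPair(f)$.
\item $I\leftarrow I\cup\Hit(x,K)$. \hfill\emph{($U$ may shrink. $W$ and $f$ do not change.)}
\item Return the weighting $y'$ that equals $y$ on $B_1(U)$ and is zero elsewhere.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:thin}}
\end{figure}

\begin{lemma}\label{lem:thin}
Let $f$ be a clustering of $W\subseteq U$ with overlap at most $K$, where $K\ge1$. Let $y'$ be the output of $\Thin(f,K)$ and let $U'$ be the uncovered set afterwards. With probability at least $1-3n^{1-c}$ all of the following hold.
\begin{enumerate}
\item $y'$ dominates $W\cap U'$.
\item $y'$ is $K\Lambda$-sparse.
\item $\ov_f(v)<K\Lambda$ for every $v\in U'$, including the nodes outside $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
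Part 1 holds because $y$ dominates $W$ and $y'$ agrees with $y$ on $B_1(U')$.

Every $u\in\supp(x)$ belongs to $W$, so Lemma~\ref{lem:dual} gives $x(B_1(u))\le\ov_f(u)\le K$. Thus $x$ is $K$-sparse. By Lemma~\ref{lem:hit} and Lemma~\ref{lem:dual}(3), with the stated probability every $v\in U'$ satisfies
\begin{equation}\label{eq:light}
\ov_f(v)\le y(B_2(v))\le x(B_3(v))<K\Lambda .
\end{equation}
This proves Part 3. If $u\in\supp(y')$ then $u\in B_1(v)$ for some $v\in U'$. Since $B_1(u)\subseteq B_2(v)$, inequality (\ref{eq:light}) gives $y'(B_1(u))<K\Lambda$, which is Part 2.
\end{proof}

\subsection{Reducing the Overlap}

One stage of the algorithm is the procedure $\Recluster$ in Figure~\ref{alg:recluster}. Steps 1 and 2 produce a dominating weighting under which the radius-3 ball of every uncovered node is light. Steps 3 and 4 split the uncovered nodes into two classes and cluster each class with small overlap. A node of $U_{\hi}$ may still see many clusters of $U_{\lo}$, and Step 5 covers the nodes for which this happens.

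\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5.6in}
$\Recluster(\text{Clustering } f \text{ of } U,\ K)$
\begin{enumerate}
\item $z\leftarrow\Thin(f,K)$.
\item $I\leftarrow I\cup\Hit(z,K\Lambda)$.
\item Let $M=\sqrt{K\Lambda}$ and set
\begin{align*}
U_{\lo}&\leftarrow\{v\in U\mid z(B_2(v))<M\}, & S_{\lo}&\leftarrow\Sample(z,L),\\
U_{\hi}&\leftarrow\{v\in U\mid z(B_2(v))\ge M\}, & S_{\hi}&\leftarrow\Sample(z,L/M).
\end{align*}
\item Each $v\in U_{\lo}$ picks any center $f_{\lo}(v)\in S_{\lo}\cap B_1(v)$.\\
Each $v\in U_{\hi}$ picks any center $f_{\hi}(v)\in S_{\hi}\cap B_2(v)$.\\
\emph{(A node with no available center picks itself.)}
\item Call $\Thin(f_{\lo},dM)$ and ignore the weighting it returns.
\item Return the restriction of $f_{\lo}\cup f_{\hi}$ to the current set $U$.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:recluster}}
\end{figure}

\begin{lemma}\label{lem:recluster}
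$\Recluster(f,K)$ takes $O(1)$ rounds and returns a clustering of the new uncovered set. If $K\ge1$ and $f$ has overlap at most $K$, then with probability at least $1-12n^{1-c}$ the returned clustering has overlap at most $2d^7\sqrt K$.
\end{lemma}

\begin{proof}
Every step involves only balls of constant radius, and every node picks a center within distance 2. This proves the first sentence.

\emph{Steps 1 and 2.} By Lemma~\ref{lem:thin}, except with probability $3n^{1-c}$, the weighting $z$ is $K\Lambda$-sparse and dominates the nodes left uncovered by Step 1. Assume this. Apply Lemma~\ref{lem:hit} to Step 2. Except with probability $3n^{1-c}$, every $v\in U_{\lo}\cup U_{\hi}$ satisfies
\begin{equation}\label{eq:growth}
z(B_1(v))\ge1\qquad\text{and}\qquad z(B_3(v))<K\Lambda^2=M^2\Lambda .
\end{equation}
Assume this as well.

\emph{Steps 3 and 4.} The sets $U_{\lo}$ and $U_{\hi}$ are determined before the two samples are drawn, and $M\ge1$. By Lemma~\ref{lem:sample}, each of the following statements fails at a given node $v$ with probability at most $n^{-c}$.
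\begin{enumerate}
\item[(a)] If $v\in U_{\lo}\cup U_{\hi}$, then $v$ finds a center in its sample. Indeed, $L\cdot z(B_1(v))\ge L$ for $v\in U_{\lo}$, and $(L/M)\cdot z(B_2(v))\ge L$ for $v\in U_{\hi}$.
\item[(b)] If $v\in U_{\lo}$, then $|S_{\lo}\cap B_2(v)|\le dM$. Indeed, $L\cdot z(B_2(v))\le ML$.
\item[(c)] If $v\in U_{\lo}\cup U_{\hi}$, then $|S_{\hi}\cap B_3(v)|\le dM\Lambda$. Indeed, $(L/M)\cdot z(B_3(v))\le M\Lambda L$ by (\ref{eq:growth}).
\end{enumerate}
Except with probability $3n^{1-c}$ they hold at all nodes, which we now assume.

By (a), the centers of the nodes in $B_1(v)\cap U_{\lo}$ lie in $S_{\lo}\cap B_2(v)$. So (b) shows that $f_{\lo}$, as a clustering of $U_{\lo}$, has overlap at most $dM$. In the same way, the centers of the nodes in $B_1(v)\cap U_{\hi}$ lie in $S_{\hi}\cap B_3(v)$. So (c) shows that
\begin{equation}\label{eq:hi}
\ov_{f_{\hi}}(v)\le dM\Lambda\qquad\text{for all } v\in U_{\lo}\cup U_{\hi}.
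\end{equation}

\emph{Step 5.} The hypothesis of Lemma~\ref{lem:thin} holds with $W=U_{\lo}$ and with $dM$ in place of $K$. By Part 3 of that lemma, except with probability $3n^{1-c}$, every node $v$ that is still uncovered satisfies
\begin{equation}\label{eq:lo}
\ov_{f_{\lo}}(v)<dM\Lambda .
\end{equation}

By (\ref{eq:hi}) and (\ref{eq:lo}), the returned clustering has overlap at most
\[
2dM\Lambda=2d\Lambda^{3/2}\sqrt K=2d^7\sqrt K .
\]
The four failure probabilities add up to $12n^{1-c}$.
\end{proof}

\subsection{The Complete Algorithm}

The algorithm appears in Figure~\ref{alg:main}. Phase I starts from singleton clusters and calls $\Recluster$ until the overlap is polylogarithmic. One more call to $\Thin$ and one more sample then give a dominating set of polylogarithmic degree. Phase II works only inside that set.

\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5.4in}
$\Ruling(\text{Graph } G)$
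\begin{enumerate}
\item[] {\bf Phase I:}
\item $I\leftarrow\emptyset$, \ $K\leftarrow\Delta+1$, \ and $f(v)\leftarrow v$ for all $v\in V$.
\item Repeat $p=\lceil\log\log(\Delta+1)\rceil$ times:
\[
f\leftarrow\Recluster(f,K),\qquad\text{then}\qquad K\leftarrow2d^7\sqrt K .
\]
\item $z\leftarrow\Thin(f,K)$.
\item $D\leftarrow\Sample(z,L)$.
\item[] {\bf Phase II:}
\item $R\leftarrow$ a 2-ruling set of $G[D]$.
\item Return $I\cup R$.
\end{enumerate}
\end{minipage}}
\caption{\label{alg:main}}
\end{figure}

\begin{theorem}\label{thm:reduction}
On any graph with at most $n$ nodes and degree at most $\Delta$, Phase I takes $O(\log\log\Delta)$ rounds of the $\LOCAL$ model. With probability at least $1-17n^{2-c}$ the sets $I$ and $D$ have the following properties.
\begin{enumerate}
\item $I$ is independent and $D\cap B_1(I)=\emptyset$.
\item $V=B_3(I)\cup B_1(D)$.
\item $G[D]$ has degree at most $8d^{19}=O(\log^{19}n)$.
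\end{enumerate}
In that case $I\cup R$ is a 3-ruling set of $G$ for every 2-ruling set $R$ of $G[D]$.
\end{theorem}

\begin{proof}
Each of the $p$ stages takes $O(1)$ rounds, as do Steps 1, 3, and 4.

Let $K_i$ be the value of $K$ after $i$ stages. The initial clustering has overlap at most $K_0=\Delta+1$. By Lemma~\ref{lem:recluster} and induction, except with probability $12p\,n^{1-c}$, the clustering after stage $p$ has overlap at most $K_p$. Put $K^\star=4d^{14}$. The recurrence is $K_{i+1}=\sqrt{K^\star K_i}$, and $2^p\ge\log K_0$, so
\[
K_p=(K^\star)^{1-2^{-p}}\,K_0^{\,2^{-p}}\le2K^\star=8d^{14}.
\]

By Lemma~\ref{lem:thin}, except with probability $3n^{1-c}$, the weighting $z$ of Step 3 dominates the final set $U$ and is $8d^{18}$-sparse. Now apply both parts of Lemma~\ref{lem:sample}. Except with probability $2n^{1-c}$, the set $D$ meets $B_1(v)$ for every $v\in U$, and $|D\cap B_1(u)|\le8d^{19}$ for every $u\in\supp(z)$. This gives Parts 2 and 3. Part 1 follows from Invariant~\ref{inv:ind} and from $D\subseteq\supp(z)\subseteq B_1(U)$. The total failure probability is at most $(12p+5)n^{1-c}\le17n^{2-c}$.

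Finally let $R$ be a 2-ruling set of $G[D]$. By Part 1, $I\cup R$ is independent. Since $D\subseteq B_2(R)$, Part 2 gives $V=B_3(I\cup R)$.
\end{proof}

It remains to implement Step 5. This is a standard use of shattering, including the shortening of IDs described in \cite{BEPS}.

\begin{theorem}\label{thm:main}
Suppose a deterministic $\LOCAL$ algorithm computes a 2-ruling set in $T(N)$ rounds on all graphs with at most $N$ nodes and distinct IDs from $\{1,\ldots,N^4\}$. Then there is a randomized $\LOCAL$ algorithm that computes a 3-ruling set of any $n$-node graph, with high probability, in
\[
O\big(\log\log n+T(N)\big)\ \text{ rounds, \ where } N=\poly(\log n).
\]
In particular, $\tilde O(\log^{5/3}\log n)$ rounds suffice.
\end{theorem}

\begin{proof}
Run Phase I and assume the conclusions of Theorem~\ref{thm:reduction}. Apply Theorem~\ref{thm:shatter} to $G[D]$ with $\Delta_0=8d^{19}$. This takes $O(\log\log n)$ rounds and yields an independent set $J\subseteq D$. With high probability every component $H$ of $G[D\setminus B_1(J)]$ has at most $N$ nodes, for a known bound $N=\poly(\log n)$. We may take $N\ge\log n$.

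Write $t=T(N)$. In each component $H$, join two nodes if their distance in $H$ is at most $2t+6$. The resulting graph has degree less than $N$ and is properly colored by the original IDs. Theorem~\ref{thm:Linial} recolors it with $O(N^2\log n)\le N^4$ colors, at a cost of $O(t+1)$ rounds in $H$. Run the deterministic algorithm on $H$ with these colors as IDs, and let $R_H$ be its output.

To see that $R_H$ is a 2-ruling set of $H$, fix a node $v$ of $H$. The colors within distance $t+3$ of $v$ in $H$ are distinct, so they extend to a legal assignment of distinct IDs to all of $H$. The outputs within distance 2 of $v$ are the same under both assignments. Hence $v$ is within distance 2 of $R_H$, and if $v\in R_H$ then no neighbor of $v$ is in $R_H$.

Thus $R=J\cup\bigcup_H R_H$ is a 2-ruling set of $G[D]$, and $I\cup R$ is a 3-ruling set of $G$. An MIS is a 2-ruling set, so Theorem~\ref{thm:GG} allows $T(N)=\tilde O(\log^{5/3}N)$. This gives the last claim.
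\end{proof}

A 3-ruling set is a $\beta$-ruling set for every $\beta\ge3$. Combining Theorem~\ref{thm:main} with the lower bound of \cite{BBKO22} gives the following.

\begin{corollary}
For every constant $\beta\ge3$, the randomized $\LOCAL$ complexity of computing a $\beta$-ruling set of an $n$-node graph with high probability is $\Omega(\log\log n/\log\log\log n)$ and $\tilde O(\log^{5/3}\log n)$.
\end{corollary}

Because Theorem~\ref{thm:main} assumes nothing about the graph, it also applies to powers of $G$ and to their induced subgraphs.

\begin{corollary}\label{cor:alpha}
Let $\alpha\ge2$ be an integer and let $X\subseteq V$. In $\alpha\cdot\tilde O(\log^{5/3}\log n)$ rounds of the $\LOCAL$ model one can compute, with high probability, a set $R\subseteq X$ whose members are pairwise at distance at least $\alpha$, such that every node of $X$ is within distance $3(\alpha-1)$ of $R$.
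\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the graph on $X$ in which two nodes are adjacent when their distance in $G$ is at most $\alpha-1$. Use $n$ as the bound on both its size and its degree. One round in this graph can be simulated by $\alpha-1$ rounds in $G$.
\end{proof}

\section{Conclusions}\label{sect:conclusion}

In the randomized $\LOCAL$ model, an independent set that comes within distance 1 of every node takes nearly logarithmic time to find, whereas one that comes within distance 3 takes $\poly(\log\log n)$ time. Apart from $O(\log\log n)$ rounds, the whole cost of our algorithm is a deterministic computation on $\poly(\log n)$ nodes. This is the kind of cost that the union bound barrier of \cite{BEPS} predicts.

Three questions are not settled here. The first is the exact complexity of 2-ruling sets. Our argument needs distance 3 in two places: the duality lemma controls $y$ on a ball of radius 2 through $x$ on a ball of radius 3, and the square root in Lemma~\ref{lem:recluster} comes from having two steps between radius 1 and radius 3. The second is the exponent $5/3$. By Theorem~\ref{thm:main}, a deterministic $\tilde O(\log N)$-round algorithm for 2-ruling sets would give $\tilde O(\log\log n)$ rounds for 3-ruling sets, which would be optimal up to $\poly(\log\log\log n)$ factors. The third is whether 3-ruling sets can be found as quickly in the $\CONGEST$ model, where a cluster cannot collect its linear program at one node.

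\appendix

\section{Concentration Inequalities}\label{app:tails}

Both bounds below are proved in \cite[Chapter 4]{MU05}.

\begin{theorem}[Chernoff]\label{thm:Chernoff}
Let $X$ be a sum of independent $\{0,1\}$-valued random variables, not necessarily identically distributed, and let $\mu$ be its expectation. Then
\[
\Pr(X\le\mu/2)\le e^{-\mu/8},
\qquad\text{and}\qquad
\Pr(X\ge s)\le2^{-s}\ \text{ for every } s\ge6\mu .
\]
\end{theorem}

\end{document}
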